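# Separable Operator Networks of Nearly Optimal Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable operator networks (SepONet) make physics-informed operator learning cheap by using only product basis functions. Their universal approximation theorem does not say how many products are needed, so the saving could be lost to a much larger rank. We determine this rank, for each individual operator, up to logarithmic factors. Suppose the outputs are periodic and all their shifts lie within $\epsilon$ of some $n$-dimensional space. We prove that a SepONet with one sine neuron per factor attains uniform error $(1+\delta)\epsilon$ with rank $O(\delta^{-2}n\log^2(nN/\delta))$, where $N$ is the resolution of the outputs. The constant is polynomial in the dimension, and derivatives can be approximated simultaneously. Conversely, error $\epsilon$ requires rank proportional to the least such $n$, and some power of a logarithm is unavoidable. Hence, on shift-invariant output sets, SepONet nearly matches the best DeepONet with arbitrary trunk networks. We extend the result to nonperiodic outputs, to nonlinear evolution equations, and to trunk networks with any Tauber-Wiener activation.

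## 1 Introduction

Operator learning approximates maps between function spaces, such as the solution operator of a partial differential equation (PDE). A deep operator network, or DeepONet (Chen & Chen, 1995; Lu et al., 2021), expands each output in $r$ learned basis functions. The *rank* $r$ limits its accuracy: whatever the size of the networks, the outputs must lie near a space of dimension $r$ (Lanthaler et al., 2022).

Building on Cho et al. (2023), Yu et al. (2024) introduced SepONet, whose basis functions are products over the coordinate axes; see also Mandl et al. (2025). Their main theorem says that finitely many products of sinusoids suffice for any continuous operator. They left open both quantitative bounds and general trunk activations. Later universality results for separable models rest on the Stone-Weierstrass theorem and are also qualitative (Batley et al., 2026). Quantitative results for operator networks, such as those of Weihs & Schaeffer (2026), give rates over smoothness classes. They do not compare SepONet with the best basis for a given operator.

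For sinusoidal trunks, this comparison is related to the classical comparison of trigonometric and Kolmogorov widths (Ismagilov, 1974). Carefully selected harmonics perform well on particular smoothness classes (Makovoz, 1984; Belinskii, 1991), but in general the two widths can differ by a power (Konovalov, 2001). The closest general results we know concern matrices. Kapralov et al. (2023) obtain nearly optimal Fourier-structured approximations of positive semidefinite Toeplitz matrices in the Frobenius norm. In the maximum norm, the approximate rank of a matrix $f(x\oplus y)$ controls the approximate Fourier sparsity of $f$ through random sampling (Bruck & Smolensky, 1992; see Chattopadhyay et al., 2020). That argument loses a factor $\|f\|_\infty^2/\epsilon^2$, which changes the rate of convergence.

We prove a comparison in the uniform norm that holds for every compact shift-invariant class and loses only logarithms. The paper makes three contributions.

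1. We strengthen the theorem of Yu et al. (2024), with the same architecture, by upper and lower bounds on the rank that agree up to logarithms for each operator (Theorems 1 and 2).
2. We cover derivatives of the outputs, all Tauber-Wiener activations, and nonlinear evolution equations (Theorem 1, Corollaries 1 and 2).
3. We show that a logarithmic factor is necessary for sinusoidal trunks (Theorem 3). If shift invariance fails in a single coordinate, separability can increase the rank exponentially (Proposition 1).

## 2 Preliminaries

### 2.1 Operator Networks

Throughout, $K$ is a compact subset of a Banach space and $\mathcal U\subseteq C(K)$ is compact. A function $\sigma:\mathbb R\to\mathbb R$ is *Tauber-Wiener* (TW) if sums $\sum_i c_i\sigma(\lambda_ix+\theta_i)$ approximate every continuous function uniformly on every compact interval. We fix a TW function $\sigma$. A *branch net* has outputs

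$$\beta_k(u)=\sum_i c_i^k\,\sigma\Big(\sum_j\xi^k_{ij}u(x_j)+\theta_i^k\Big),\qquad k=1,\dots,r,$$

where the sums are finite and $x_j\in K$. A DeepONet of rank $r\ge1$ is a map $G_\theta(u)=\sum_{k\le r}\beta_k(u)\tau_k$, with trunk functions $\tau_k$ independent of $u$. Its *error* for an operator $G$ is $\sup_{u\in\mathcal U}\|G(u)-G_\theta(u)\|$.

### 2.2 Separable Trunks

Split $y\in\mathbb R^d$ into blocks $y_1,\dots,y_p$. A SepONet has the form

$$G_\theta(u)(y)=\sum_{k=1}^r\beta_k(u)\prod_{j=1}^p\tau_{j,k}(y_j).$$

We call it *sinusoidal* if $\tau_{j,k}(y_j)=\sin(\omega_k^j\cdot y_j+\zeta_k^j)$. Theorem 1 of Yu et al. (2024) states that every continuous $G:\mathcal U\to C(K_1\times K_2)$, with $K_j\subset\mathbb R^{d_j}$ compact, is a uniform limit of sinusoidal SepONets.

### 2.3 Kolmogorov Dimension and Shifts

For a compact set $\mathcal F$ and a subspace $V$ of a real normed space, put

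$$E(\mathcal F,V)=\sup_{f\in\mathcal F}\inf_{v\in V}\|f-v\|.$$

The *Kolmogorov dimension* $\dim_\epsilon\mathcal F$ is the least $n\ge1$ such that $E(\mathcal F,V)<\epsilon$ for some $V$ of dimension at most $n$. It is finite by compactness. A DeepONet with error below $\epsilon$ has rank at least $\dim_\epsilon G(\mathcal U)$.

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with measure normalized to one. For an integer $\ell\ge0$, write

$$\|f\|_\ell=\max_{|\alpha|\le\ell}\ \sup_{y\in\mathbb R^d}|\partial^\alpha f(y)|,\qquad J=\binom{d+\ell}{d}.$$

Thus $\ell=0$ gives the uniform norm and $J=1$. Let $T_hf=f(\cdot+h)$. The *shift hull* of a compact set $\mathcal S\subset C^\ell(\mathbb T^d)$ is the compact set

$$\mathcal S^\sharp=\{T_hs:s\in\mathcal S,\ h\in\mathbb T^d\}.$$

We call $\mathcal S$ *shift-invariant* if $\mathcal S^\sharp=\mathcal S$. For $0<a\le1$, a function is *$(B,a)$-Hölder* if $|s|\le B$ and $|s(y)-s(y')|\le B|y-y'|_\infty^a$.

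## 3 The Rank of Separable Operator Networks

### 3.1 Choice of the Trunk Frequencies

We start from an $n$-dimensional space $V$ that approximates all shifted outputs within $\epsilon$. We first keep the at most $2n$ frequencies most correlated with $V$. The remaining Fourier coefficients of each output then have energy $O(\epsilon^2)$, however large the output is. To pass from energy to uniform error, we draw further frequencies at random, from a distribution given by an optimal design in $V$. Each selected frequency is realized by $p+1$ products of sines.

### 3.2 Universal Approximation with Nearly Optimal Rank

**Theorem 1 (Rank of a Separable Approximation).** *Let $G:\mathcal U\to C^\ell(\mathbb T^d)$ be continuous, with range $\mathcal S$. Let $\epsilon>0$, $0<\delta\le1$ and $n=\dim_\epsilon\mathcal S^\sharp$. Let $N\ge2$ be an integer such that*

$$\|T_hs-s\|_\ell\le\delta\epsilon/8\qquad\text{for all }s\in\mathcal S,\ |h|_\infty\le1/N.\tag{1}$$

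*Measure errors in $\|\cdot\|_\ell$.*

*(a) There is a sinusoidal SepONet with integer frequencies, error less than $(1+\delta)\epsilon$, and rank*

$$r\le C\,\frac{p\,d^2J}{\delta^2}\;n\,\log^2\frac{dJnN}{\delta},\tag{2}$$

*where $C$ is an absolute constant.*

*(b) Every sinusoidal SepONet with real frequencies and error less than $\epsilon$ has rank $r\ge2^{-p}n$.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** An integer $N$ satisfying (1) always exists, by the Arzelà-Ascoli theorem. Theorem 1 contains the theorem of Yu et al. (2024). Indeed, translate and dilate $K_1\times K_2$ into $(0,2\pi)^d$, compose $G$ with a bounded linear extension operator $C(K_1\times K_2)\to C(\mathbb T^d)$ (Dugundji, 1951), and take $\ell=0$.

**Remark 2.** If $\mathcal S$ is shift-invariant, then every DeepONet with error below $\epsilon$ has rank at least $n$, so (2) is nearly optimal among all trunk functions. This applies whenever $\mathcal U$ is shift-invariant and $G$ commutes with shifts. For $\ell=0$, nonperiodic trunks on $[0,2\pi]^d$ do no better: extend them periodically from $[0,2\pi)^d$ and take Fejér means of high degree.

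**Remark 3.** Suppose the outputs solve a PDE whose residual is a locally Lipschitz function of their derivatives up to order $\ell$, uniformly in $u$ and $y$. Then the network in (a) has squared residual $O(\epsilon^2)$. Uniform approximation alone gives no control of this physics loss.

The question about activations is much easier, and the underlying density argument is standard.

**Corollary 1 (General Activations).** *Let $g$ be a TW function, of class $C^\ell$ if $\ell\ge1$. On any compact subset of $\mathbb R^d$, the error bound in Theorem 1(a) is attained with the same rank by trunk nets with one hidden layer and activation $g$. It is also attained, with some finite rank, by single-neuron trunks $g(\omega_k^j\cdot y_j+\zeta_k^j)$.*

*Proof.* See Appendix A.3. ∎

### 3.3 Nonperiodic Outputs

On a general domain, small shifts determine the rank. For compact $Y\subset\mathbb R^d$ and $\eta>0$, put $Y^\eta=Y+[-\eta,\eta]^d$.

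**Theorem 2 (Local Rank Bounds).** *Let $G:\mathcal U\to C(Y^{2\eta})$ be continuous with $(B,a)$-Hölder outputs. Let $0<\epsilon\le1/2$ and*

$$n=\dim_\epsilon\{(T_hG(u))|_{Y^\eta}:u\in\mathcal U,\ |h|_\infty\le\eta\},$$

*computed in $C(Y^\eta)$.*

*(a) Some sinusoidal SepONet of rank at most $C_1n\log^{d+2}(1/\epsilon)$ has uniform error less than $2\epsilon$ on $Y$. The constant $C_1$ depends only on $d,Y,\eta,B,a$.*

*(b) Every sinusoidal SepONet with uniform error less than $\epsilon$ on $Y^{2\eta}$ has rank at least $2^{-p}n$.*

*Proof.* See Appendix B.1. ∎

### 3.4 Limits of the Comparison

In the next two results, $G$ is the identity on $\mathcal U=\mathcal S$.

**Theorem 3 (A Logarithm Is Necessary).** *For every $A\ge1$ and all sufficiently large $n$, there are $\epsilon\ge1$ and a compact shift-invariant set $\mathcal S\subset C(\mathbb T)$ with $\dim_\epsilon\mathcal S\le n$, such that every sinusoidal SepONet of rank at most $n(\log n)^{0.3}$ has uniform error at least $A\epsilon$ on $[0,2\pi]$. The elements of $\mathcal S$ are trigonometric polynomials of degree at most $n^4$, bounded by $n$.*

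Here $N$ is polynomial in $n$, so Theorem 1 gives rank $O(n\log^2n)$ at error $2\epsilon$. The example transfers to any $d$ and $p$ by using functions of the first coordinate.

**Proposition 1 (Partial Invariance Is Insufficient).** *For every integer $M\ge2$ there is a compact set $\mathcal S\subset C(\mathbb T^2)$ of $2M$-Lipschitz functions, invariant under shifts of the second variable, with $\dim_\epsilon\mathcal S\le C\epsilon^{-2}\log M$ for $0<\epsilon\le1$. Every SepONet with $p=2$, arbitrary continuous trunk functions, and uniform error at most $1/2$ has rank at least $M/2$.*

Both results are proved in Appendix C.

## 4 Applications

### 4.1 Sobolev outputs

Let $\mathcal S$ be the unit ball of $H^\kappa(\mathbb T^d)$, with $\kappa>d/2$. In the uniform norm, $\dim_\epsilon\mathcal S\asymp\epsilon^{-d/\kappa}$, while linear approximation operators need rank of order $\epsilon^{-d/(\kappa-d/2)}$ (Kashin, 1977; see Temlyakov, 2018). The construction of Yu et al. (2024) approximates coefficients that are linear in $G(u)$, so it is subject to the second bound. Theorem 1 gives rank $O(\epsilon^{-d/\kappa}\log^2(1/\epsilon))$, which has the optimal exponent.

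### 4.2 Nonlinear evolution equations

Time-dependent outputs are not invariant under time shifts. For autonomous equations, the semigroup property can replace this invariance.

**Corollary 2 (Separation of Variables for Nonlinear Flows).** *Let $d\ge2$, and let $\mathcal U\subset C(\mathbb T^{d-1})$ be compact and shift-invariant. Let $\Phi_t:\mathcal U\to\mathcal U$, $t\ge0$, be a semigroup commuting with shifts. Suppose that $G(u)(t,x)=(\Phi_tu)(x)$ is continuous into $C([0,1]\times\mathbb T^{d-1})$ and has $(B,a)$-Hölder outputs.*

*Let $0<\epsilon\le1/2$ and $n=\dim_\epsilon G(\mathcal U)$. For every TW function $g$, there is a SepONet with $d$ univariate trunk nets, each with one hidden layer and activation $g$, that has uniform error less than $3\epsilon$ on $[0,1]\times[0,2\pi]^{d-1}$ and rank at most*

$$C(d,B,a)\,n\log^{d+3}(1/\epsilon).$$

*Proof.* See Appendix B.2. ∎

Here $n$ is the Kolmogorov dimension of the solution set itself, with no hull. Thus separated variables are nearly as efficient as the best space-time basis, although the equation need not be linear.

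## 5 Discussion

The rank of a sinusoidal SepONet is governed by the Kolmogorov dimension of the shifted outputs. For shift-invariant problems, separability therefore costs only logarithms in rank and a factor polynomial in the dimension.

The choice of norm matters. In $L^q$ with $1\le q<2$, the first $M$ exponentials lie within $o(1)$ of a space of dimension $M^{1-c}$ (Malykhin, 2026; see also Sinai, 2026). A trigonometric space must contain all $M$ of them to achieve this, so the comparison fails for these norms.

Our results have limitations. They bound the rank, but not the size of the branch net or of hidden trunk layers, and they do not show that training finds the selected frequencies. The two bounds in Theorem 2 concern slightly different domains. At polynomial resolution, the best exponent of the logarithm in Theorem 1 lies between $0.3$ and $2$. We do not know its value, or whether $N$ can be removed from (2).

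## Appendix A: The Rank Theorem for Periodic Outputs

We first quote three known theorems and prove four lemmas. The main argument follows in A.2.

### A.1 Known Results and Auxiliary Lemmas

**Theorem 4 (Chen & Chen, 1995).** *Every continuous functional on $\mathcal U$ is a uniform limit of scalar branch nets.*

**Theorem 5 (Pinkus, 1999, Theorem 4.1).** *If $g\in C^\ell(\mathbb R)$ is not a polynomial, then sums $\sum_ic_ig(\lambda_ix+\theta_i)$ are dense in $C^\ell$ on every compact interval.*

**Theorem 6 (Kashin, 1977; Garnaev & Gluskin, 1984).** *For $1\le n\le m$, some $n$-dimensional subspace of $\mathbb R^m$ is within maximum-norm distance $C\sqrt{\log(em/n)/n}$ of every point of the Euclidean unit ball.*

**Lemma 1.** *Let $G$ map $\mathcal U$ continuously into a normed space, and suppose $E(G(\mathcal U),\operatorname{span}\{\tau_1,\dots,\tau_r\})<\epsilon$. Then there is a branch net, bounded on $\mathcal U$, such that $\sum_k\beta_k(u)\tau_k$ has error less than $\epsilon$.*

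*Proof.* Choose $\epsilon'<\epsilon$ larger than this deviation. For each $u$, some element of the span is within $\epsilon'$ of $G$ on a neighborhood of $u$. A finite subcover and a partition of unity give continuous functionals $b_k$ with $\|G(u)-\sum_kb_k(u)\tau_k\|\le\epsilon'$ on $\mathcal U$. Approximate each $b_k$ by Theorem 4 and pool the sensors. ∎

The next lemma is a variant of an observation of Beylkin & Mohlenkamp (2005).

**Lemma 2.** *The functions $\cos(k\cdot y)$ and $\sin(k\cdot y)$ lie in the real span of the $p+1$ products $\prod_{j=1}^p\cos(k_j\cdot y_j+\phi_l)$, where $\phi_l=\pi l/(p+1)$ and $0\le l\le p$.*

*Proof.* We have

$$e^{i(z_1+\dots+z_p)}=\frac{2^p}{p+1}\sum_{l=0}^pe^{-ip\phi_l}\prod_{j=1}^p\cos(z_j+\phi_l).$$

Indeed, expand the cosines into exponentials. A term with $b$ negative signs carries the factor $\sum_le^{-2\pi ibl/(p+1)}$, which vanishes for $1\le b\le p$. Now take real and imaginary parts. ∎

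**Lemma 3 (Kiefer & Wolfowitz, 1960).** *Let $Z$ be a nonempty compact subset of a real space of dimension at most $n$. There is a random element $\mathbf v$ of $Z$, taking finitely many values, such that $\lambda(v)^2\le n\,\mathbb E\lambda(\mathbf v)^2$ for all $v\in Z$ and all linear functionals $\lambda$.*

*Proof.* We may assume that $Z$ spans $\mathbb R^{n'}$, with $1\le n'\le n$. Let $\Sigma=\mathbb E\,\mathbf v\mathbf v^\top$ maximize the determinant on the compact set $\operatorname{conv}\{vv^\top:v\in Z\}$. Then $\Sigma$ is positive definite. Differentiating $\log\det((1-t)\Sigma+tvv^\top)$ at $t=0$ gives $v^\top\Sigma^{-1}v\le n'$. The claim follows from the Cauchy-Schwarz inequality. ∎

The last lemma belongs to the theory of selecting characters (Talagrand, 1998; Guédon et al., 2008). Its proof adapts the multiscale exponential-weights encoding of Burstein et al. (2026).

**Lemma 4.** *Let $\nu$ be a probability measure on a finite set $I$. Let $\mathcal A$ be a finite family of at least two functions $I\to[-1,1]$, and let $\gamma=2^{-L}$ for an integer $L\ge1$. There is a set $I_1\subseteq I$ with*

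$$|I_1|\le m:=\big\lceil144\,\gamma^{-2}\log|\mathcal A|\,\log(6|I|+3)\big\rceil$$

*such that every $\phi\in\operatorname{conv}\mathcal A$ with $|\phi|\le\gamma$ on $I_1$ satisfies $\|\phi\|_{L^2(\nu)}\le4\gamma$.*

*Proof.* Put $t_j=2^{-j}$. For a distribution $P$ on $\mathcal A$, put $\psi_P=\sum_zP(z)z$.

Consider words over the alphabet $(I\times\{\pm1\})\cup\{*\}$. To read a word, start at level $j=1$ with $P$ uniform. The letter $(k,s)$ multiplies each $P(z)$ by $e^{st_jz(k)}$ and renormalizes. The letter $*$ closes the current level and opens the next. If a word $W$ ends with its $j$-th star, define

$$R(W)=\{k\in I:|\psi_P(k)|>2t_j\},$$

where $P$ is the final distribution.

Let $I_1$ consist of $m$ independent samples from $\nu$. A set of measure greater than $w\log(6|I|+3)/m$ is missed with probability at most $(6|I|+3)^{-w}$. There are $(2|I|+1)^w$ words of length $w$, and $\sum_{w\ge1}3^{-w}<1$. We can therefore fix $I_1$ so that, for all words ending in a star,

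$$R(W)\cap I_1=\emptyset\quad\Longrightarrow\quad\nu(R(W))\le\frac{|W|\log(6|I|+3)}{m}.\tag{3}$$

Now let $\phi=\psi_Q$ satisfy $|\phi|\le\gamma$ on $I_1$. We build a word through the levels $j=1,\dots,L$. While some $k\in I$ has $|\phi(k)-\psi_P(k)|>t_j$, append $(k,s)$, where $s$ is the sign of this difference. When no such $k$ remains, append $*$.

By Hoeffding's lemma, each update at level $j$ decreases the relative entropy $\mathrm{KL}(Q\|P)$ by

$$st_j\phi(k)-\log\sum_zP(z)e^{st_jz(k)}\ \ge\ st_j\big(\phi(k)-\psi_P(k)\big)-\frac{t_j^2}{2}\ \ge\ \frac{t_j^2}{2}.$$

This entropy is nonnegative and initially at most $\log|\mathcal A|$. So the procedure stops, and the numbers $b_j$ of updates at level $j$ satisfy $\sum_jb_jt_j^2\le2\log|\mathcal A|$. The prefix $W_j$ ending with the $j$-th star has length $j+b_1+\dots+b_j$. Hence

$$\sum_{j=1}^Lt_j^2|W_j|\le\frac49+\frac43\sum_jb_jt_j^2\le4\log|\mathcal A|.$$

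At the end of level $j$ we have $|\phi-\psi_P|\le t_j$ on $I$. Thus $R(W_j)$ misses $I_1$ and contains $\{|\phi|>3t_j\}$. Since $|\phi|\le1$,

$$\phi^2\le9\gamma^2+36\sum_{j=1}^Lt_j^2\,\mathbf 1_{\{|\phi|>3t_j\}}.$$

Integrating and using (3) gives

$$\|\phi\|^2_{L^2(\nu)}\le9\gamma^2+\frac{144\log|\mathcal A|\log(6|I|+3)}{m}\le10\gamma^2.\qquad∎$$

### A.2 Proof of Theorem 1

*Part (a).* Write $\mathcal F=\mathcal S^\sharp$. Condition (1) also holds on $\mathcal F$.

**Step 1: Reduction to finitely many frequencies.** Let $D=5dN^2$. Let $F$ be the product Fejér kernel of degree $D$ in each variable, viewed as the density of a random $h\in[-\pi,\pi]^d$. We have $\mathbb E(1-\cos h_i)=1/(D+1)$ and $h_i^2\le\frac{\pi^2}{2}(1-\cos h_i)$. Therefore $\mathbb E|h|_\infty\le1/N$.

Subdividing a shift in (1) gives $\|T_hf-f\|_\ell\le(1+N|h|_\infty)\delta\epsilon/8$. Consequently,

$$\|f-F*f\|_\ell\le\delta\epsilon/4\qquad(f\in\mathcal F).\tag{4}$$

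Apply the contraction $f\mapsto F*f$ to a space realizing $\dim_\epsilon\mathcal F$. This gives a space $V$ of real trigonometric polynomials with frequencies in $\Omega=\{-D,\dots,D\}^d$, such that

$$\dim V\le n,\qquad E(\mathcal F,V)\le\epsilon_1:=(1+\delta/4)\epsilon.$$

Define the compact set $Z=\{v\in V:\operatorname{dist}(v,\mathcal F)\le\epsilon_1\}$.

**Step 2: The dominant frequencies.** Let $H$ be the complex Sobolev space with $\|f\|_H^2=\sum_{|\alpha|\le\ell}\|\partial^\alpha f\|_{L^2}^2$, so that $\|f\|_H^2\le J\|f\|_\ell^2$. The functions $e_k=e^{ik\cdot y}/\|e^{ik\cdot y}\|_H$ form an orthonormal basis, and $\|e_k\|_\ell\le1$. Write $f_k=\langle f,e_k\rangle_H$.

Let $\Pi$ be the orthogonal projection onto the complex span of $V$. Since $\sum_k\|\Pi e_k\|_H^2\le n$, the set

$$\Lambda_0=\{k:\|\Pi e_k\|_H^2>1/2\}$$

has at most $2n$ elements. We average over shifts, as in Ismagilov (1968). For $f\in\mathcal F$, every $T_hf$ lies in $\mathcal F$, so

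$$\sum_k\big(1-\|\Pi e_k\|_H^2\big)|f_k|^2=\int_{\mathbb T^d}\|T_hf-\Pi T_hf\|_H^2\,dh\le J\epsilon_1^2.$$

Thus $\sum_{k\notin\Lambda_0}|f_k|^2\le2J\epsilon_1^2$. The triangle inequality now gives

$$\sum_{k\notin\Lambda_0}|v_k|^2\le(1+\sqrt2)^2J\epsilon_1^2\le6J\epsilon_1^2\qquad(v\in Z).\tag{5}$$

**Step 3: The random frequencies.** Take $\mathbf v$ from Lemma 3. Put $\mu_k=\mathbb E|\mathbf v_k|^2$ for $k\in\Omega\setminus\Lambda_0$, and $\mu_k=0$ otherwise. By (5),

$$\mu:=\sum_k\mu_k\le6J\epsilon_1^2.$$

Let $I=\Omega\times\{1,2\}$, $e_{k,1}=\operatorname{Re}e_k$ and $e_{k,2}=\operatorname{Im}e_k$. Set $\nu(k,i)=\mu_k/(2\mu)$, or take $\nu$ uniform if $\mu=0$. Let $\gamma$ be the largest number of the form $2^{-L}$ with $18\gamma\sqrt{Jn}\le\delta/4$.

Let $\Gamma$ be the uniform grid on $\mathbb T^d$ with $\lceil\pi dD/\gamma\rceil$ points per axis. Let $\mathcal A$ be the family of the $2J|\Gamma|$ functions

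$$(k,i)\mapsto\pm\,\partial^\alpha e_{k,i}(y),\qquad|\alpha|\le\ell,\ y\in\Gamma.$$

Apply Lemma 4, and let $\Lambda$ consist of $\Lambda_0$ and the frequencies occurring in $I_1$. Both $\log|\mathcal A|$ and $\log(6|I|+3)$ are at most $Cd\log(dJnN/\delta)$, and $\gamma^{-2}\le CJn/\delta^2$. Hence

$$|\Lambda|\le C\,d^2J\delta^{-2}n\log^2(dJnN/\delta).\tag{6}$$

Let $V_\Lambda$ be the real span of $\cos(k\cdot y)$ and $\sin(k\cdot y)$ for $k\in\Lambda$.

**Step 4: Functionals that vanish on $V_\Lambda$.** Let $\lambda$ be a real functional on $C^\ell(\mathbb T^d)$, of norm at most one, that vanishes on $V_\Lambda$. By the Hahn-Banach and Riesz theorems, $\lambda(f)=\sum_{|\alpha|\le\ell}\int\partial^\alpha f\,d\lambda_\alpha$ for signed measures whose total variations sum to at most one.

Move the mass of each $\lambda_\alpha$ to nearest points of $\Gamma$. Each phase $k\cdot y$, $k\in\Omega$, changes by at most $\gamma$. Since $\mathcal A$ is symmetric, we obtain $\phi\in\operatorname{conv}\mathcal A$ with

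$$|\phi(k,i)-\lambda(e_{k,i})|\le\gamma\qquad\text{on }I.$$

In particular $|\phi|\le\gamma$ on $I_1$. By Lemma 4, the function $(k,i)\mapsto\lambda(e_{k,i})$ has $L^2(\nu)$ norm at most $5\gamma$.

Extend $\lambda$ complex-linearly, and recall that $\lambda(e_k)=0$ for $k\in\Lambda_0$. Parseval's identity in $h$ gives

$$\int_{\mathbb T^d}\mathbb E\,\lambda(T_h\mathbf v)^2\,dh=\sum_k\mu_k|\lambda(e_k)|^2\le2\mu(5\gamma)^2\le300\,\gamma^2J\epsilon_1^2.\tag{7}$$

**Step 5: The error in $\|\cdot\|_\ell$.** Choose $h$ at which the integrand in (7) is at most its mean. Let $f\in\mathcal F$. Since $T_{-h}f\in\mathcal F$, there is $v\in Z$ with $\|f-T_hv\|_\ell\le\epsilon_1$. Lemma 3, applied to $\lambda\circ T_h$, yields

$$|\lambda(f)|\le\epsilon_1+|\lambda(T_hv)|\le\epsilon_1+\sqrt{n\,\mathbb E\lambda(T_h\mathbf v)^2}\le\epsilon_1\big(1+18\gamma\sqrt{Jn}\big)\le(1+\delta/4)^2\epsilon.$$

By the Hahn-Banach theorem, the distance from $f$ to $V_\Lambda$ is the supremum of $|\lambda(f)|$ over all such $\lambda$. Therefore

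$$E(\mathcal F,V_\Lambda)\le(1+\delta/4)^2\epsilon<(1+\delta)\epsilon.$$

By Lemma 2, $V_\Lambda$ lies in the span of $(p+1)|\Lambda|$ products of sines with integer frequencies. Lemma 1 supplies the branch net, and (6) gives (2).

*Part (b).* All outputs of the network are combinations of exponentials $e^{i\omega\cdot y}$, with $\omega$ in a fixed symmetric set $\Omega'$ of at most $2^pr$ points. Consider the averages

$$M^{-d}\sum_{j\in\{1,\dots,M\}^d}T_{2\pi j}.$$

They are contractions for $\|\cdot\|_\ell$ and fix every $G(u)$. They multiply $e^{i\omega\cdot y}$ by a scalar that equals $1$ if $\omega\in\mathbb Z^d$, and otherwise tends to $0$ as $M\to\infty$.

Hence $E(\mathcal S,V')<\epsilon$, where $V'$ is the space of real trigonometric polynomials with frequencies in $\Omega'\cap\mathbb Z^d$. This space is shift-invariant and has dimension at most $2^pr$. So $E(\mathcal S^\sharp,V')<\epsilon$, and $n\le2^pr$. ∎

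### A.3 Proof of Corollary 1

On a compact set, the finitely many arguments $\omega_k^j\cdot y_j+\zeta_k^j$ lie in a compact interval. Approximate the sine there in $C^\ell$ by a sum $\sum_ic_ig(\lambda_ix+\theta_i)$. For $\ell=0$ this is the TW property. For $\ell\ge1$ it is Theorem 5, since a TW function is not a polynomial.

The branch outputs are bounded by Lemma 1, so a sufficiently accurate replacement preserves the strict error bound. This proves the first claim. Multiplying out the products of sums proves the second. ∎

## Appendix B: Nonperiodic and Time-Dependent Outputs

### B.1 Proof of Theorem 2

For (b), the real-valued combinations of the at most $2^pr$ exponentials occurring in the network form a shift-invariant space. This space approximates the outputs on $Y^{2\eta}$, and therefore approximates their small shifts on $Y^\eta$.

For (a), constants may depend on $d,Y,\eta,B,a$. After a translation and dilation, assume $Y^{2\eta}\subset(0,2\pi)^d$.

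**A cutoff.** For an integer $q\ge2$, put $b=4q/\eta$. Let $\chi$ be the indicator of $Y^{\eta/4}$ convolved $q$ times with the uniform probability density on $[-1/b,1/b]^d$. Then $0\le\chi\le1$, $\chi=1$ on $Y$, $\chi=0$ outside $Y^{\eta/2}$, and $\chi$ is $Cq$-Lipschitz.

As a periodic function, it satisfies $|\hat\chi(k)|\le\prod_i\min\{1,(b/|k_i|)^q\}$. In one variable, this majorant has sum at most $Cq$, and its sum over $|k_i|>\lceil2b\rceil$ is at most $Cq2^{-q}$. So the Fourier sum $\chi_1$ of degree $\lceil2b\rceil$ in each variable satisfies

$$\|\chi-\chi_1\|_\infty\le Cq^d2^{-q}\le\frac{\epsilon}{4(B+1)}$$

for a suitable $q\le C\log(1/\epsilon)$.

**The shift hull.** Let $\widetilde G(u)$ be the periodic extension of $\chi G(u)$. Let $V\subset C(Y^\eta)$ realize $n$. Choose a continuous $\psi$, with $0\le\psi\le1$, that equals $1$ on $Y^{3\eta/4}$ and vanishes outside $Y^{7\eta/8}$.

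Let $W\subset C(\mathbb T^d)$ be spanned by the products $\psi vw$, where $v\in V$ and $w$ is a real trigonometric polynomial of degree at most $\lceil2b\rceil$ in each variable. Then $\dim W\le Cnq^d$.

Let $s=G(u)$ and $|h|_\infty\le\eta/4$. Choose $v\in V$ within $\epsilon$ of $T_hs$ on $Y^\eta$, so that $|v|\le B+1$. Then

$$T_h(\chi s)-\psi v\,T_h\chi_1=\psi\,(T_h\chi)(T_hs-v)+\psi v\,T_h(\chi-\chi_1)$$

has uniform norm at most $5\epsilon/4$. Sum the shifts of $W$ over a fixed $\eta/4$-net of $\mathbb T^d$. The resulting space shows that

$$\tilde n:=\dim_{3\epsilon/2}\widetilde G(\mathcal U)^\sharp\le Cn\log^d(1/\epsilon).$$

**Conclusion.** Apply Theorem 1(a) to $\widetilde G$, with $\ell=0$, tolerance $3\epsilon/2$ and $\delta=1/3$. Its outputs have modulus of continuity at most $C(qt+t^a)$, so we can take $\log N\le C\log(1/\epsilon)$. By (4), $\tilde n\le(10dN^2+1)^d$, so $\log\tilde n\le C\log(1/\epsilon)$ too.

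We obtain error less than $2\epsilon$ with rank at most $Cn\log^{d+2}(1/\epsilon)$. Finally, $\widetilde G(u)=G(u)$ on $Y$. ∎

### B.2 Proof of Corollary 2

Take $Y=[1/3,1]\times[0,2\pi]^{d-1}$ and $\eta=1/6$. For $j\ge0$, define $G_j(u)(t,x)=(\Phi_{2^{-j}t}u)(x)$ on $Y^{2\eta}$. Since $\Phi_{1+t}=\Phi_t\Phi_1$, each $G_j$ is continuous with $(2B,a)$-Hölder outputs.

For $(t,x)\in Y^\eta$ and $|(h_0,h')|_\infty\le\eta$,

$$G_j(u)(t+h_0,x+h')=G(u')\big(2^{-j}(t-\tfrac16),x\big),\qquad u'=T_{h'}\Phi_{2^{-j}(h_0+1/6)}u\in\mathcal U.$$

Thus the small shifts of the outputs of $G_j$ lie in the image of $G(\mathcal U)$ under a fixed linear contraction. Their Kolmogorov dimension at tolerance $\epsilon$ is at most $n$.

By Theorem 2, a span of at most $Cn\log^{d+2}(1/\epsilon)$ products approximates all outputs of $G$ within $2\epsilon$ for $t\in[2^{-j}/3,2^{-j}]$. The constant does not depend on $j$.

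Use these spans for $0\le j\le j_*$, where $j_*\le C\log(1/\epsilon)$ and $B2^{-aj_*}\le\epsilon/2$. On $[0,2^{-j_*}]$, use the last span with time frozen at $2^{-j_*}$. Its error there is at most $5\epsilon/2$.

The relative interiors of these $j_*+2$ intervals cover $[0,1]$. Multiply each span by the corresponding member of a subordinate continuous partition of unity in $t$. This gives at most $Cn\log^{d+3}(1/\epsilon)$ products of continuous univariate functions, whose span is within $5\epsilon/2$ of every output. Apply Lemma 1, and then approximate each univariate factor by a network with activation $g$. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 3

We find a structured set among the unused frequencies. This idea goes back to Bourgain's example for the Walsh system (see Talagrand, 1998; Guédon et al., 2008). Here we use Hilbert's cube argument, and a smoothing step to handle real frequencies.

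Let $M=\lceil2n(\log n)^{0.3}\rceil$. Let $\mathcal B$ be the $L^2$ unit ball of the real trigonometric polynomials with frequencies in $\{\pm1,\dots,\pm M\}$. Put $\mathcal S=\{f(M^2\,\cdot):f\in\mathcal B\}$. For large $n$, its elements have degree at most $M^3\le n^4$ and are bounded by $\sqrt{2M}\le n$.

**The Kolmogorov dimension.** The values of $f\in\mathcal B$ on the uniform grid of $4M$ points have Euclidean norm at most $\sqrt{4M}$. Discrete convolution with the de la Vallée Poussin kernel $2F_{2M-1}-F_{M-1}$ recovers $f$ from these values, where $F_j$ is the Fejér kernel of degree $j$. This map has norm at most $3$ from $\ell_\infty^{4M}$ to $C(\mathbb T)$. Theorem 6 therefore gives $\dim_\epsilon\mathcal S\le n$ with

$$\epsilon=C(\log n)^{0.15}\sqrt{\log\log n}.\tag{8}$$

**A cube of unused frequencies.** Consider a network of rank $r\le M/2$. In the variable $x=M^2y\in[0,2\pi M^2]$, its outputs are combinations of $e^{\pm i\omega_jx}$ with $\omega_1,\dots,\omega_r\ge0$. The set

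$$A_0=\{k\in\{1,\dots,M\}:|k-\omega_j|\ge1/2\text{ for all }j\}$$

has at least $M/2$ elements.

The mean of $|1+e^{ix}|$ is $4/\pi<1.274$. Fix a trigonometric polynomial $\rho\ge|1+e^{ix}|$ with mean at most $1.274$, and let $D_0$ be its degree. Let $b$ be the largest integer with $2^b\le\frac18\log_2M$.

We choose positive integers $h_1,\dots,h_b$ with two properties. First, they satisfy no nontrivial relation $\sum c_ih_i=0$ with integers $|c_i|\le D_0$. Second, the sets $A_i=A_{i-1}\cap(A_{i-1}-h_i)$ satisfy $|A_i|\ge4M\cdot8^{-2^i}$.

At step $i$ we have $|A_{i-1}|\ge M^{5/8}$, while the relations forbid at most $(2D_0+1)^b=(\log M)^{O(1)}$ values of $h_i$. Also,

$$\sum_{h=1}^M|A_{i-1}\cap(A_{i-1}-h)|=\binom{|A_{i-1}|}{2}.$$

Each term is at most $|A_{i-1}|$. So for large $M$, the permitted values contribute at least $|A_{i-1}|^2/4$. One of them gives $|A_i|\ge|A_{i-1}|^2/(4M)$, which completes the induction.

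Take $k_0\in A_b$ and put

$$P(x)=e^{ik_0x}\prod_{j=1}^b(1+e^{ih_jx}).$$

Its spectrum $\mathcal Q$ is contained in $A_0$. The absence of small relations gives

$$|\mathcal Q|=2^b,\qquad\|P\|_{L^2}=2^{b/2},\qquad\|P\|_{L^1}\le\int_{\mathbb T}\prod_j\rho(h_jx)\,dx\le1.274^b.$$

**A test that annihilates the network.** Let $X$ be a sum of independent uniform random variables: one on $[0,2\pi]$, and one on $[0,2\pi/|k\pm\omega_j|]$ for each $k\in\mathcal Q$, each $j$ and each sign. Then

$$0\le X\le2\pi(1+4r2^b)\le2\pi M^2.$$

The variable $X$ is uniform modulo $2\pi$, and its characteristic function vanishes at every $k\pm\omega_j$. Hence $\mathbb E[v(X)P(X)]=0$ for every network output $v$.

The function $f=\sqrt2\operatorname{Re}P/\|P\|_{L^2}$ lies in $\mathcal B$, and $\mathbb E[f(X)P(X)]=\|P\|_{L^2}/\sqrt2$. Since $2/1.274^2>2^{0.301}$,

$$\sup_{[0,2\pi M^2]}|f-v|\ \ge\ \frac{\|P\|_{L^2}}{\sqrt2\,\|P\|_{L^1}}\ \ge\ \frac{2^{0.1505\,b}}{\sqrt2}\ \ge\ c(\log n)^{0.1505}.$$

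By (8), this exceeds $A\epsilon$ for all large $n$. ∎

### C.2 Proof of Proposition 1

Let $\varphi_j$ be the hat function on $\mathbb T$ with height $1$, center $t_j=2\pi j/M$ and half-width $\pi/M$. Put

$$\mathcal S=\{s_{j,\theta}:1\le j\le M,\ \theta\in\mathbb T\},\qquad s_{j,\theta}(t,x)=\varphi_j(t)\cos(jx+\theta).$$

This set is compact, consists of $2M$-Lipschitz functions, and is invariant under shifts of $x$.

Let $q=\lceil24\epsilon^{-2}\log M\rceil$. By Hoeffding's inequality and a union bound, there are $z_1,\dots,z_M\in\{\pm1\}^q$ with $|z_i\cdot z_j|\le\epsilon q/2$ for $i\ne j$. The functions $\sum_iz_{i,l}s_{i,\theta}$, for $l\le q$ and $\theta\in\mathbb T$, span a space of dimension at most $2q$.

This space contains $q^{-1}\sum_i(z_i\cdot z_j)s_{i,\theta}$. That function is within $\epsilon/2$ of $s_{j,\theta}$, because at most one hat is nonzero at each point. Hence $\dim_\epsilon\mathcal S\le2q$.

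Now suppose a SepONet of rank $r$ has error at most $1/2$. Let $\Pi$ be the $L^2$ projection onto the span of its $r$ trunk functions of $x$. Evaluating at $t=t_j$ shows that $\|\Pi(\sqrt2\cos jx)\|_{L^2}^2\ge1/2$. The functions $\sqrt2\cos jx$ are orthonormal, so summing over $j$ gives $r\ge\operatorname{tr}\Pi\ge M/2$. ∎
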